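\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\begin{center}
{\Large\textbf{Unbiased Estimation of the Solution to Zakai's Equation\\[2mm] with the Optimal Cost Exponent}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the cost of estimating the solution to Zakai's equation from point values of the observation path and of the model coefficients. The coefficients are bounded and Lipschitz, and the signal is a uniformly elliptic diffusion in dimension $d$. Ruzayqat and Jasra gave unbiased estimators of finite variance and infinite expected cost, which reach accuracy $\epsilon$ with high probability at a cost slightly above $\epsilon^{-3}$. Under the same assumptions we construct an almost surely unbiased estimator with mean square error $\epsilon^2$ and expected cost $\mathcal{O}(\epsilon^{-2d/(d+2)}|\log\epsilon|^3)$ if $d\geq3$, and $\mathcal{O}(\epsilon^{-1-\beta})$ for any $\beta>0$ if $d\leq2$. In every dimension this is below the canonical Monte Carlo cost $\epsilon^{-2}$. We prove that no algorithm, biased or unbiased, has a smaller exponent.
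\end{abstract}

\section{Introduction}

On a probability space $(\Omega,\mathcal{F},\mathbb{P})$, let a signal $X_t\in\R^{d}$ and an observation $Y_t\in\R^{d_y}$ solve
\begin{align}
dY_t&=h(X_t)dt+dB_t, & Y_0&=0,\label{eq:obs}\\
dX_t&=b(X_t)dt+\sigma(X_t)dW_t, & X_0&=x_*,\label{eq:state}
\end{align}
where the two driving Brownian motions are independent. Fix a horizon $T\in\N$ and put
$$
Z_t=\exp\Big\{\int_0^th(X_s)^*dY_s-\frac12\int_0^t|h(X_s)|^2ds\Big\}.
$$
Under the reference measure $\Pb$, given by $d\mathbb{P}/d\Pb=Z_T$, the signal keeps its law and $Y$ is a Brownian motion on $[0,T]$ independent of it. With $\Y_t=\sigma(Y_s:s\leq t)$, the solution to Zakai's equation and the filter are (see \cite{bain})
$$
\gamma_t(\varphi)=\Eb[\varphi(X_t)Z_t|\Y_t],\qquad \eta_t(\varphi)=\frac{\gamma_t(\varphi)}{\gamma_t(1)}.
$$
We wish to estimate $\gamma_t(\varphi)$ for $t\in\{1,\dots,T\}$, without bias and as cheaply as possible.

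The closest earlier work is that of Ruzayqat and Jasra \cite{rj}, who assume bounded Lipschitz coefficients and uniform ellipticity. They build on the multilevel particle filter of \cite{jyh} and obtain a biased estimator with mean square error (MSE) $\mathcal{O}(\epsilon^2)$ at cost $\mathcal{O}(\epsilon^{-3})$. Randomizing the level as in \cite{mcl,rhee,vihola}, they then obtain almost surely unbiased estimators of finite variance. These have infinite expected cost, and reach accuracy $\epsilon$ with high probability at cost $\mathcal{O}(\epsilon^{-3}|\log\epsilon|^{3+\beta})$ for some $\beta>0$. For discrete-time observations and smoother coefficients, antithetic multilevel particle filters have since reached $\mathcal{O}(\epsilon^{-2}|\log\epsilon|^2)$ \cite{jmo}. For continuous-time observations, a Monte Carlo scheme for constant $\sigma$ and $h\in C^4$ is given in \cite{beck}, and the error of Picard's discretization \cite{picard} is expanded in \cite{cko} for coefficients in $C_b^6$. None of these works gives a cost below $\epsilon^{-2}$.

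Costs below $\epsilon^{-2}$ are known for deterministic parabolic equations. Petras and Ritter \cite{petras} combine the parametrix series with Smolyak formulas and variance reduction to treat a variable drift and potential. Kwas \cite{kwas} treats the heat equation with a potential. For coefficients with one derivative, the bound of \cite{kwas} is $\mathcal{O}(\epsilon^{-2d/(d+2)-\beta})$ function evaluations, with quadrature weights that must be computed in advance. In our problem the diffusion matrix varies, the potential $h(x)^*\dot{Y}_t$ is a white noise in time that is seen only through values of $Y$, and every arithmetic operation is counted.

We show that, under the assumptions of \cite{rj}, the optimal cost exponent is
\begin{equation}\label{eq:p}
p:=\max\Big\{1,\frac{2d}{d+2}\Big\}<2,
\end{equation}
and that unbiasedness does not increase it. Theorem \ref{thm:main} gives an almost surely unbiased estimator with MSE $\epsilon^2$ and expected cost $\mathcal{O}(\epsilon^{-p}|\log\epsilon|^3)$ for $d\geq3$, and $\mathcal{O}(\epsilon^{-1-\beta})$ for $d\leq2$. Theorem \ref{thm:lower} shows that every algorithm with this MSE has expected cost at least $c\epsilon^{-p}$ on some model. Corollary \ref{cor:filter} gives an unbiased estimator of the filter with the same exponent.

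The method rests on an expansion $\gamma_t(\varphi)=\sum_\alpha c_\alpha(t)I_\alpha$, in which the $c_\alpha$ depend only on the data and the $I_\alpha$ only on the model. The terms decay so fast that $\epsilon^{-\beta}$ of them suffice, and each $I_\alpha$ can be estimated at the optimal rate by a stratified particle method. Several ingredients are borrowed. Separating data from model by Wiener chaos is due to \cite{lmr}. The parametrix was used for unbiased simulation in \cite{andersson,bally}. Separating the variables of a kernel on cubes is the idea of fast summation methods \cite{fong,greengard}. Stratification is classical \cite{haber}, and its effect on resampling is studied in \cite{gerber,li}. The removal of the bias follows \cite{mcl,rhee}, and the lower bounds adapt arguments of \cite{bakhvalov,mg}. The new steps are the expansion and its summability (Proposition \ref{prop:expansion}), the particle method for its terms (Proposition \ref{prop:particle}), and a nearly first order bound on the error from sampling $Y$ that needs only Lipschitz coefficients (Proposition \ref{prop:grid}).

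Section \ref{sec:review} fixes the setting and recalls two classical expansions. Section \ref{sec:method} constructs the estimator. Section \ref{sec:theory} contains the upper and lower bounds and a discussion of the costs. The longer proofs are in the appendix.

\section{Review of Relevant Methodology}\label{sec:review}

\subsection{Notations}

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $x^{(i)}$ for a coordinate and $x^*$ for a transpose. The supremum norm of a function is $\|f\|$, and $\|\xi\|_2=\Eb[|\xi|^2]^{1/2}$ for a random variable. Kernels act on functions as integral operators, functions act by multiplication, and $(F*G)_s=\int_0^sF_uG_{s-u}du$. The centred Gaussian density with covariance $A$ is $\psi(z;A)$. We set $\Delta_l=2^{-l}$ and $Y^{(0)}_s=s$. When $1/\delta\in\N$, $\Y_t^\delta$ is generated by $Y_\delta,Y_{2\delta},\dots,Y_t$.

Integer and fractional parts $\lfloor x\rfloor$, $\{x\}$ are taken coordinatewise. A \emph{dyadic cube} is a set $2^{-j}(v+[0,1)^d)$ with $j\in\N_0$ and $v\in\mathbb{Z}^d$. We use the seminorm
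$$
[f]:=\sup_{Q\text{ dyadic}}\ \sup_{x,y\in Q}\frac{|f(x)-f(y)|}{\mathrm{side}(Q)},
$$
which satisfies $[fg]\leq\|f\|[g]+\|g\|[f]$. If $f$ is $\ell$-Lipschitz on each dyadic cube of side $2^{-j}$, then
\begin{equation}\label{eq:semi}
[f]\leq\sqrt{d}\,\ell+2^{j+1}\|f\|.
\end{equation}

\subsection{Assumptions and Cost}

Fix $K\geq1$. The following is assumption (D1) of \cite{rj}, together with their condition on $\varphi$, with the constant made explicit.
\begin{itemize}
\item[\textbf{(D1)}] The function $\varphi$ and all entries of $b,\sigma,h$ are bounded by $K$ and $K$-Lipschitz, and $a(x):=\sigma(x)\sigma(x)^*\geq K^{-1}I$ for all $x$.
\end{itemize}
We work in the real number model. One unit of cost is charged for an arithmetic operation, a comparison, an integer part, an elementary function, a memory access, a uniform random number, a value of $b,\sigma,h$ or $\varphi$, or a value of $Y$. The random numbers are independent of $(X,Y)$. No precomputation is free.

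A number $\beta\in(0,1/5]$ is fixed throughout. The positive constants $c,C$ depend only on $(d,d_y,K,T,\beta)$ and may change from line to line. The integer $B\geq7$ depends only on $(d,d_y)$. It is chosen large enough for the operation counts in Lemma \ref{lem:sep}, Lemma \ref{lem:data} and Proposition \ref{prop:particle}.

\subsection{Chaos Expansion}

Let $P_s$ be the semigroup of \eqref{eq:state}. For bounded measurable $g$, the mild form of Zakai's equation is
\begin{equation}\label{eq:mild}
\gamma_s(g)=P_sg(x_*)+\sum_{i=1}^{d_y}\int_0^s\gamma_u(h^{(i)}P_{s-u}g)\,dY_u^{(i)}.
\end{equation}
Iterating it gives the following series, which converges in $\mathbb{L}_2(\Pb)$ (see e.g.~\cite{lmr}):
\begin{equation}\label{eq:chaos}
\gamma_t(g)=\sum_{k\geq0}\sum_{i_1,\dots,i_k=1}^{d_y}\int_{0<s_1<\dots<s_k<t}\big(P_{s_1}h^{(i_1)}P_{s_2-s_1}\cdots h^{(i_k)}P_{t-s_k}g\big)(x_*)\,dY^{(i_1)}_{s_1}\cdots dY^{(i_k)}_{s_k}.
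\end{equation}
Since $h$ is bounded, $Z_t$ has moments of every real order, bounded uniformly in $t\leq T$. By Jensen's inequality the same holds for $\gamma_t(1)$.

\subsection{Parametrix Expansion}

Put $\Gamma_s(x,y)=\psi(y-x;sa(y))$ and, with derivatives acting on the first argument of $\psi$,
\begin{equation}\label{eq:theta}
\Theta_s(x,y)=\Big(\frac12\sum_{i,k=1}^d\big(a^{(ik)}(x)-a^{(ik)}(y)\big)\partial_i\partial_k\psi-\sum_{i=1}^db^{(i)}(x)\partial_i\psi\Big)(y-x;sa(y)).
\end{equation}
We use two classical facts, valid for bounded H\"older coefficients under uniform ellipticity; see \cite[Chapter 1]{friedman} and \cite[Chapter IV, \S\S11--13]{lsu}. For $s\in(0,T]$, $P_s$ has a density, and
\begin{equation}\label{eq:parametrix}
P_s=\sum_{r\geq0}(\Gamma*\Theta^{*r})_s,\qquad |\partial_sP_s(x,y)|\leq Cs^{-1-d/2}e^{-c|x-y|^2/s}.
\end{equation}
The series of kernels converges absolutely, with a Gaussian majorant. As $\int\partial_sP_s(x,y)dy=0$, the second bound gives
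\begin{equation}\label{eq:dth}
\|\partial_sP_sh^{(i)}\|\leq Cs^{-1/2}.
\end{equation}

\section{Method for Unbiased Estimation}\label{sec:method}

\subsection{Separating the Data from the Model}\label{sec:sep}

Only the following kernels occur when \eqref{eq:parametrix} is inserted into \eqref{eq:chaos}:
$$
\Lambda^\star=\Gamma,\qquad\Lambda^0=\Theta,\qquad\Lambda^i=h^{(i)}\Gamma\quad(1\leq i\leq d_y).
$$
We decompose them into simple pieces. A \emph{letter} is a triple $m=(i,j,n)$, with \emph{type} $i\in\{\star,0,1,\dots,d_y\}$, \emph{scale} $j\in\N_0$ and \emph{index} $n\in\N$. For $v\in\mathbb{Z}^d$ define the Markov kernel
$$
E_{j,v}(x,y)=2^{jd}\,\mathbb{I}\big\{\lfloor2^jy\rfloor=\lfloor2^jx\rfloor+v\big\}.
$$

\begin{lem}\label{lem:sep}
Assume (D1). To each letter $m=(i,j,n)$ one can attach $\tau_m:[0,\infty)\to\R$, $f_m,g_m:\R^d\to[-1,1]$ and $v_m\in\mathbb{Z}^d$ such that, with $R_m(x,y):=f_m(x)E_{j,v_m}(x,y)g_m(y)$,
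$$
\Lambda^i_s(x,y)=\sum_{j\geq0}\sum_{n\geq1}\tau_{(i,j,n)}(s)R_{(i,j,n)}(x,y),\qquad s\in(0,T],
$$
and the following hold.
\begin{enumerate}
\item $|v_m|_\infty\leq n$ and $[f_m]+[g_m]\leq Cn^22^j$.
\item For every $\ell\in\N$ there is a constant $C_\ell$ such that, for all $m$ and $s\geq0$,
$$
|\tau_m(s)|\leq C_\ell n^{-\ell}e^{-4^js}\ \text{ if }i\neq0,\qquad|\tau_m(s)|\leq C_\ell n^{-\ell}2^je^{-4^js}\ \text{ if }i=0.
$$
\item $\tau_m$ does not depend on $(b,\sigma,h,\varphi)$, and is a linear combination of $e^{-r4^js}$, $1\leq r\leq n$. Its coefficients, the vector $v_m$, and any one value of $f_m$ or $g_m$ can be computed at cost $Cn^B$.
\end{enumerate}
\end{lem}

The explicit construction is in Appendix \ref{app:sep}. A \emph{word} is a sequence $\alpha=(m_0,\dots,m_k)$ of letters $m_r=(i_r,j_r,n_r)$, $k\geq0$, with $i_0=\star$ and $i_r\neq\star$ for $r\geq1$. Writing $\alpha m$ for $\alpha$ followed by $m=(i,j,n)$, we define
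$$
I_\alpha=(R_{m_0}\cdots R_{m_k}\varphi)(x_*),\qquad c_{m_0}(s)=\tau_{m_0}(s),\qquad c_{\alpha m}(s)=\int_0^s\tau_m(s-u)c_\alpha(u)\,dY^{(i)}_u.
$$
Each $R_m$ is a contraction in the supremum norm, so $|I_\alpha|\leq K$.

Fix an integer $q$ so large that
\begin{equation}\label{eq:q}
\frac{d_y+2}{1-2^{-\beta/8}}\sum_{n\geq1}(2n)^{B-q\beta/4}\leq\frac12,
\end{equation}
and set
$$
S_\alpha=\prod_{r=0}^k(2n_r),\qquad j_\alpha=\max_rj_r,\qquad J_\alpha=\sum_{r=0}^kj_r-j_\alpha,\qquad w_\alpha=S_\alpha^{-q}2^{-J_\alpha/2}.
$$
Note that $w_\alpha\leq1$ and $k+1\leq\sum_r2n_r\leq S_\alpha$. Consider the sum of $S_\alpha^Bw_\alpha^{\beta/4}$ over words with $k+1$ letters and $j_\alpha=j$. There are $k+1$ choices for the position of a letter of scale $j$, and then by \eqref{eq:q} each position contributes a factor of at most $1/2$. Hence
\begin{equation}\label{eq:sum}
\sum_{\alpha:\,j_\alpha=j}S_\alpha^Bw_\alpha^{\beta/4}\leq\sum_{k\geq0}(k+1)2^{-k-1}=2\qquad\text{for every }j\in\N_0.
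\end{equation}

\begin{prop}\label{prop:expansion}
Assume (D1). For every $t\in\{1,\dots,T\}$ and every word, $\|c_\alpha(t)\|_2\leq Cw_\alpha2^{-j_\alpha}$. Moreover
$$
\gamma_t(\varphi)=\sum_\alpha c_\alpha(t)I_\alpha,
$$
with absolute convergence in $\mathbb{L}_2(\Pb)$.
\end{prop}

The proof is in Appendix \ref{app:exp}.

\subsection{The Data Terms}

With finitely many values of $Y$ we cannot compute $c_\alpha(t)$. We use instead
$$
c_\alpha^\delta(t):=\Eb[c_\alpha(t)|\Y_t^\delta].
$$

\begin{lem}\label{lem:data}
The values $c^\delta_\alpha(1),\dots,c^\delta_\alpha(T)$ can be computed exactly, recursively in time, at cost $CS_\alpha^B/\delta$.
\end{lem}

\begin{prop}\label{prop:grid}
Assume (D1). For every $t\in\{1,\dots,T\}$ and $1/\delta\in\N$,
$$
\big\|\gamma_t(\varphi)-\Eb[\gamma_t(\varphi)|\Y_t^\delta]\big\|_2\leq C\delta\log(2/\delta).
$$
\end{prop}

The recursion, and the proofs of both statements, are in Appendices \ref{app:data} and \ref{app:grid}. Proposition \ref{prop:grid} is proved for $\gamma_t(\varphi)$ as a whole, because an individual $c_\alpha$ may contain L\'evy areas, for which the error is only of order $\delta^{1/2}$.

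\subsection{A Stratified Particle Method for the Model Terms}

The kernel $E_{j,v}(x,y)$ depends on $x$ only through the dyadic cube of side $2^{-j}$ that contains it. All particles in one cube can therefore be merged without error, and their total weight spread over the translated cube by stratified sampling. This is Algorithm \ref{alg:particle}.

\begin{algorithm}[t]
\begin{enumerate}
\item Input: a word $\alpha=(m_0,\dots,m_k)$ and $N\in\N$. Let $\mu_{-1}$ be the Dirac mass at $x_*$.
\item For $r=0,\dots,k$, with $m=m_r$ and $j=j_r$:
\begin{enumerate}
\item Sort the atoms of $\mu_{r-1}$ by the dyadic cube $Q$ of side $2^{-j}$ that contains them. For each occupied $Q$, compute $M_Q=\mu_{r-1}(f_m\mathbb{I}_Q)$.
\item Let $e_Q\in\N_0$ be minimal with $|M_Q|2^{-de_Q}\leq1/N$. Split $Q+2^{-j}v_m$ into $2^{de_Q}$ equal dyadic cubes $A$, and give each the weight $\omega_A=M_Q2^{-de_Q}$.
\item Independently for each $A$, draw $\xi_A$ uniformly on $A$. Let $\mu_r$ be the signed measure with mass $\omega_Ag_m(\xi_A)$ at each $\xi_A$.
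\end{enumerate}
\item Return $I_\alpha^N=\mu_k(\varphi)$.
\end{enumerate}
\caption{Stratified Particle Estimator of $I_\alpha$.}
\label{alg:particle}
\end{algorithm}

\begin{prop}\label{prop:particle}
Assume (D1). For every word $\alpha$ and $N\in\N$, Algorithm \ref{alg:particle} costs at most $CS_\alpha^BN\log(2N)$, and
$$
\Eb[I_\alpha^N]=I_\alpha,\qquad\|I_\alpha^N-I_\alpha\|_2^2\leq CS_\alpha^B\,4^{j_\alpha}N^{-2/p}.
$$
\end{prop}

The proof is in Appendix \ref{app:particle}. The factor $4^{j_\alpha}$ is exactly compensated by the factor $2^{-j_\alpha}$ in Proposition \ref{prop:expansion}.

\subsection{The Estimator}

For a level $l\in\N$, put
$$
\mathsf{W}_l=\{\alpha:w_\alpha2^{-j_\alpha}\geq\Delta_l^2\},\qquad N_{\alpha,l}=\big\lceil l\Delta_l^{-p}w_\alpha^{1/2}\big\rceil,\qquad\delta_l=2^{-l-\lceil\log_2l\rceil}.
$$
Running Algorithm \ref{alg:particle} independently for each $\alpha\in\mathsf{W}_l$ gives the biased estimator
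\begin{equation}\label{eq:level}
\widehat{\gamma}_t^{\,l}(\varphi)=\sum_{\alpha\in\mathsf{W}_l}c_\alpha^{\delta_l}(t)\,I_\alpha^{N_{\alpha,l}}.
\end{equation}
The same particle runs serve for every $t$, and they do not use the data. Algorithm \ref{alg:st} removes the bias with the single term randomization of \cite{rhee}. It uses
$$
\pi_k=(2^\varrho-1)2^{-\varrho k}\quad(k\in\N),\qquad\text{with a fixed }\varrho\text{ such that }\max\{p,6/5\}<\varrho<2.
$$

\begin{algorithm}[t]
\begin{enumerate}
\item Input: a base level $l\in\N$. Draw $L\in\N$ with probabilities $(\pi_k)_{k\geq1}$.
\item Compute \eqref{eq:level} at the levels $l$, $l+L-1$ and $l+L$, with random numbers independent of $L$.
\item For each $t\in\{1,\dots,T\}$, return
$$
\gamma^l_{t,ST}(\varphi)=\widehat{\gamma}_t^{\,l}(\varphi)+\frac{\widehat{\gamma}_t^{\,l+L}(\varphi)-\widehat{\gamma}_t^{\,l+L-1}(\varphi)}{\pi_L}.
$$
\end{enumerate}
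\caption{Unbiased Estimator of $\gamma_t(\varphi)$.}
\label{alg:st}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

\subsection{Biased and Unbiased Estimators}

For $\epsilon\in(0,1/2]$, define
$$
\mathcal{C}(\epsilon)=\begin{cases}\epsilon^{-2d/(d+2)}|\log\epsilon|^3&\text{if }d\geq3,\\ \epsilon^{-1-\beta}&\text{if }d\leq2.\end{cases}
$$

\begin{prop}\label{prop:level}
Assume (D1). For every $l\in\N$ and $t\in\{1,\dots,T\}$,
$$
\|\widehat{\gamma}_t^{\,l}(\varphi)-\gamma_t(\varphi)\|_2\leq C\Delta_l.
$$
The cost of computing $\widehat{\gamma}_1^{\,l}(\varphi),\dots,\widehat{\gamma}_T^{\,l}(\varphi)$ is surely at most $C\,\mathcal{C}(\Delta_l)$.
\end{prop}

\begin{proof}
By Proposition \ref{prop:expansion}, the error is $T_1+T_2+T_3$, where
$$
T_1=\sum_{\alpha\in\mathsf{W}_l}c^{\delta_l}_\alpha(t)(I_\alpha^{N_{\alpha,l}}-I_\alpha),\qquad T_2=-\sum_{\alpha\notin\mathsf{W}_l}c^{\delta_l}_\alpha(t)I_\alpha,\qquad T_3=\Eb[\gamma_t(\varphi)|\Y_t^{\delta_l}]-\gamma_t(\varphi).
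$$
Jensen's inequality gives $\|c_\alpha^{\delta_l}(t)\|_2\leq Cw_\alpha2^{-j_\alpha}$.

The particle errors in $T_1$ are centred, mutually independent and independent of $Y$. Since $1\leq p<2$, we have $N_{\alpha,l}^{-2/p}\leq l^{-1}\Delta_l^2w_\alpha^{-1}$. Also $j_\alpha\leq2l$ on $\mathsf{W}_l$. Proposition \ref{prop:particle} and \eqref{eq:sum} then give
$$
\|T_1\|_2^2\leq C\sum_{\alpha\in\mathsf{W}_l}w_\alpha^2S_\alpha^BN_{\alpha,l}^{-2/p}\leq\frac{C\Delta_l^2}{l}\sum_{j=0}^{2l}\ \sum_{\alpha:\,j_\alpha=j}S_\alpha^Bw_\alpha\leq C\Delta_l^2.
$$
Outside $\mathsf{W}_l$ we have $w_\alpha2^{-j_\alpha}\leq\Delta_l(w_\alpha2^{-j_\alpha})^{1/2}$, so $\|T_2\|_2\leq C\Delta_l$ by \eqref{eq:sum}. Proposition \ref{prop:grid} gives $\|T_3\|_2\leq C\Delta_l$.

We turn to the cost. By \eqref{eq:sum},
\begin{equation}\label{eq:count}
\sum_{\alpha\in\mathsf{W}_l}S_\alpha^B\leq\Delta_l^{-\beta/2}\sum_\alpha S_\alpha^B(w_\alpha2^{-j_\alpha})^{\beta/4}\leq C\Delta_l^{-\beta/2}.
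\end{equation}
As $w_\alpha2^{-j_\alpha}=S_\alpha^{-q}2^{-(j_\alpha+\sum_rj_r)/2}$, a word stays in $\mathsf{W}_l$ when its last letter is deleted or when a scale or an index is lowered. A depth-first search therefore lists $\mathsf{W}_l$ at cost $C\Delta_l^{-\beta/2}$. By Lemma \ref{lem:data} and \eqref{eq:count}, the data terms cost at most $Cl\Delta_l^{-1-\beta/2}\leq C\Delta_l^{-1-\beta}$. Since $\log(2N_{\alpha,l})\leq Cl$, the particle runs cost at most
$$
Cl\sum_{\alpha\in\mathsf{W}_l}S_\alpha^B\big(1+l\Delta_l^{-p}w_\alpha^{1/2}\big)\leq C\big(l\Delta_l^{-\beta/2}+l^3\Delta_l^{-p}\big).
$$
Finally $p=1$ for $d\leq2$, and $p\geq6/5\geq1+\beta$ for $d\geq3$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (D1). For every $\epsilon\in(0,1/2]$ there is a base level $l$, depending only on $\epsilon$ and $(d,d_y,K,T,\beta)$, for which Algorithm \ref{alg:st} has the following properties.
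\begin{enumerate}
\item For every $t\in\{1,\dots,T\}$, $\Eb[\gamma^l_{t,ST}(\varphi)|\Y_t]=\gamma_t(\varphi)$ almost surely.
\item For every $t\in\{1,\dots,T\}$, $\Eb[(\gamma^l_{t,ST}(\varphi)-\gamma_t(\varphi))^2]\leq\epsilon^2$.
\item The expected cost is at most $C\,\mathcal{C}(\epsilon)$, and the expected number of values of $Y$ that are read is at most $C\epsilon^{-1}|\log\epsilon|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Psi_k=\widehat{\gamma}_t^{\,l+k}(\varphi)-\widehat{\gamma}_t^{\,l+k-1}(\varphi)$. Proposition \ref{prop:level} gives $\|\Psi_k\|_2\leq C\Delta_l2^{-k}$. Since $\varrho<2$,
$$
\|\Psi_L/\pi_L\|_2^2=\sum_{k\geq1}\pi_k^{-1}\|\Psi_k\|_2^2\leq C\Delta_l^2.
$$
Hence $\|\gamma^l_{t,ST}(\varphi)-\gamma_t(\varphi)\|_2\leq C\Delta_l$. Take the least $l\in\N$ for which this bound is at most $\epsilon$. Then 2.\ holds, and $\Delta_l\geq c\epsilon$. Next, with convergence in $\mathbb{L}_2$,
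$$
\Eb[\gamma^l_{t,ST}(\varphi)|\Y_t]=\Eb[\widehat{\gamma}_t^{\,l}(\varphi)|\Y_t]+\sum_{k\geq1}\Eb[\Psi_k|\Y_t]=\lim_{k\to\infty}\Eb[\widehat{\gamma}_t^{\,k}(\varphi)|\Y_t]=\gamma_t(\varphi).
$$
As $\varrho>\max\{p,1+\beta\}$, the expected cost is at most $C\sum_k\pi_k\mathcal{C}(\Delta_{l+k})\leq C\,\mathcal{C}(\Delta_l)$. In the same way, the expected number of values read is at most $C\sum_k\pi_k(l+k)2^{l+k}\leq Cl2^l$.
\end{proof}

\begin{rem}
The measures $\mathbb{P}$ and $\Pb$ are equivalent, so the estimator is unbiased for $\mathbb{P}$-almost every data path. The density of $\mathbb{P}$ on $\Y_t$ is $\gamma_t(1)$. Thus, when the data come from the model, the normalizing constant has relative error $\mathbb{E}|\gamma^l_{t,ST}(1)/\gamma_t(1)-1|\leq\epsilon$.
\end{rem}

\begin{cor}\label{cor:filter}
Assume (D1), and let $\beta'>0$. For every $\epsilon\in(0,1/2]$ there are estimators $\eta_{t,ST}(\varphi)$, $t\in\{1,\dots,T\}$, of expected cost $\mathcal{O}(\epsilon^{-p-\beta'})$, such that
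$$
\mathbb{E}[\eta_{t,ST}(\varphi)|\Y_t]=\eta_t(\varphi)\ \text{ almost surely},\qquad\mathbb{E}[(\eta_{t,ST}(\varphi)-\eta_t(\varphi))^2]\leq\epsilon^2.
$$
\end{cor}

\begin{proof}
Let $\widehat{\eta}^{\,l}$ be the projection of $\widehat{\gamma}_t^{\,l}(\varphi)/\widehat{\gamma}_t^{\,l}(1)$ onto $[-K,K]$, with $\widehat{\eta}^{\,l}=0$ if the denominator vanishes. Put $e_l=|\widehat{\gamma}_t^{\,l}(\varphi)-\gamma_t(\varphi)|+|\widehat{\gamma}_t^{\,l}(1)-\gamma_t(1)|$. Considering separately $e_l\leq\gamma_t(1)/2$ and its complement, we find
$$
|\widehat{\eta}^{\,l}-\eta_t(\varphi)|\leq4K\min\{1,e_l/\gamma_t(1)\}.
$$
For $\theta\in(\varrho/2,1)$, H\"older's inequality and the negative moments of $\gamma_t(1)$ give
$$
\mathbb{E}[(\widehat{\eta}^{\,l}-\eta_t(\varphi))^2]\leq16K^2\,\Eb[e_l^{2\theta}\gamma_t(1)^{1-2\theta}]\leq C_\theta\Delta_l^{2\theta}.
$$
Use $\widehat{\eta}^{\,l}$ in place of $\widehat{\gamma}_t^{\,l}(\varphi)$ in Algorithm \ref{alg:st}. Since $2\theta>\varrho$, the proof of Theorem \ref{thm:main} applies under $\mathbb{P}$. It gives an unbiased estimator with MSE $\mathcal{O}(\Delta_l^{2\theta})$ and expected cost $\mathcal{O}(\mathcal{C}(\Delta_l))$. It remains to take $\beta$ small and $\theta$ close to $1$.
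\end{proof}

\subsection{Lower Bounds}

For the lower bounds, an \emph{algorithm} may use a random seed independent of $Y$. It asks for values of the coefficients and of $Y$ one at a time, and stops after finitely many requests. Each request, the decision to stop, and the output are measurable functions of the seed and of the earlier answers. Arithmetic is free, and bias is allowed.

\begin{theorem}\label{thm:lower}
Let $t\in\{1,\dots,T\}$, $b=0$, $\sigma=I$ and $\varphi=1$. There are $c,\epsilon_0>0$ with the following property. Suppose that $\epsilon\leq\epsilon_0$, and that the output $\widehat{\gamma}$ of an algorithm satisfies $\|\widehat{\gamma}-\gamma_t(1)\|_2\leq\epsilon$ for every $h$ allowed by (D1). Then, with expectations under $\Pb$:
\begin{enumerate}
\item for some such $h$, the expected number of values of $h$ requested is at least $c\epsilon^{-2d/(d+2)}$;
\item for some such $h$, the expected number of values of $Y$ requested is at least $c\epsilon^{-1}$.
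\end{enumerate}
In particular, the worst-case expected cost over the class (D1) is at least $c\epsilon^{-p}$.
\end{theorem}

The proof is in Appendix \ref{app:lower}.

\subsection{Discussion of Costs}

Theorems \ref{thm:main} and \ref{thm:lower} identify $p$ as the exact cost exponent on the class (D1), for biased and unbiased estimators alike. The exponent $3$ of \cite{rj} becomes $1$ for $d\leq2$, $6/5$ for $d=3$ and $4/3$ for $d=4$, and it stays below $2$ in every dimension. The bound holds in expectation, and not only with high probability. For $d=1$ the limiting resource is the data, for $d\geq3$ it is information about the coefficients, and for $d=2$ the two balance. The upper and lower bounds differ by a factor $|\log\epsilon|^3$ when $d\geq3$ and by $\epsilon^{-\beta}$ when $d\leq2$. We have not closed these gaps.

The results concern rates as $\epsilon\to0$. Our constants grow at least exponentially with $T$, and rapidly with $d$ and $1/\beta$. Rounding errors are not modelled, and no claim is made about performance at moderate accuracy. As in \cite{rj}, the estimator can be negative, and exact unbiasedness requires that $Y$ can be read at arbitrarily high frequency. If the data are available only on a grid of mesh $\delta_l$, Proposition \ref{prop:level} still applies.

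\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:sep}}\label{app:sep}

\emph{Decomposition into scales.} Let $\vartheta(u)=e^{-1/u}$ for $u>0$ and $\vartheta(u)=0$ otherwise. Set
$$
\chi(u)=\frac{\vartheta(2T-u)}{\vartheta(2T-u)+\vartheta(u-T)},\qquad\omega(u)=\chi(u)-\chi(4u).
$$
The function $\chi$ is smooth, and equals $1$ for $u\leq T$ and $0$ for $u\geq2T$. So $\omega$ is supported in $[T/4,2T]$, and $\sum_{j\geq0}\omega(4^js)=1$ for $s\in(0,T]$.

Let $n_*=1+2d+d^2$, and write a point of $[-1,1]^{n_*}$ as $(u,\xi,\xi',\Sigma)$, with $\xi,\xi'\in\R^d$ and $\Sigma\in\R^{d\times d}$. For a multi-index $\kappa$ of order $|\kappa|\leq2$ and $v\in\mathbb{Z}^d$, put $A=K^2\Sigma\Sigma^*$ and
$$
F_{\kappa,v}(u,\xi,\xi',\Sigma)=\frac{\omega(-\log u)}{u}\,\big(1-\chi(2TK^d\det A)\big)\,(\partial^\kappa\psi)(v+\xi'-\xi;-A\log u).
$$
This is taken to be zero unless $e^{-2T}<u<e^{-T/4}$ and $\det A>K^{-d}/2$. On that set the eigenvalues of $-A\log u$ lie in $[c,C]$. Hence $F_{\kappa,v}$ is smooth on the whole cube, and each of its derivatives decays faster than any power of $1+|v|_\infty$.

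We have $\det a(y)\geq K^{-d}$ and $(\partial^\kappa\psi)(z;sA)=2^{j(d+|\kappa|)}(\partial^\kappa\psi)(2^jz;4^jsA)$. Moreover $2^j(y-x)=v+\{2^jy\}-\{2^jx\}$ whenever $E_{j,v}(x,y)\neq0$. Therefore, for $s\in(0,T]$,
\begin{equation}\label{eq:scales}
(\partial^\kappa\psi)(y-x;sa(y))=\sum_{j\geq0}\sum_{v\in\mathbb{Z}^d}2^{j|\kappa|}e^{-4^js}E_{j,v}(x,y)\,F_{\kappa,v}\big(e^{-4^js},\{2^jx\},\{2^jy\},\sigma(y)/K\big).
\end{equation}

\emph{Separation of variables.} Let $\mathcal{I}_r$ be tensor product interpolation at $r$ Chebyshev nodes per coordinate, with $\mathcal{I}_0=0$. Jackson's theorem and the logarithmic growth of the Lebesgue constants give $\|F-\mathcal{I}_rF\|\leq C_\ell r^{-\ell}\|F\|_{C^{\ell+1}}$ for every $\ell$. Let $\mathsf{T}_\nu$ denote products of Chebyshev polynomials. Expanding each difference $(\mathcal{I}_r-\mathcal{I}_{r-1})F_{\kappa,v}$ in this basis, we obtain
\begin{equation}\label{eq:cheb}
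F_{\kappa,v}=\sum_{r\geq1}\ \sum_{\nu\in\{0,\dots,r-1\}^{n_*}}\zeta_{\kappa,v,r,\nu}\mathsf{T}_\nu,\qquad|\zeta_{\kappa,v,r,\nu}|\leq C_\ell(r+|v|_\infty)^{-\ell}\ \text{ for all }\ell.
\end{equation}
Here we used that a Chebyshev coefficient is at most $2^{n_*}$ times the supremum norm. Each $\zeta_{\kappa,v,r,\nu}$ is an explicit finite sum, computed from at most $2r^{n_*}$ values of $F_{\kappa,v}$.

Insert \eqref{eq:cheb} into \eqref{eq:scales}, and split $\nu=(\nu_0,\nu_1,\nu_2,\nu_3)$ according to the four arguments. Each term is $\tau(s)f(x)E_{j,v}(x,y)g(y)$, where
\begin{gather*}
\tau(s)=\zeta_{\kappa,v,r,\nu}\,2^{j|\kappa|}e^{-4^js}\,\mathsf{T}_{\nu_0}(e^{-4^js}),\\
f(x)=\mathsf{T}_{\nu_1}(\{2^jx\}),\qquad g(y)=\mathsf{T}_{\nu_2}(\{2^jy\})\,\mathsf{T}_{\nu_3}(\sigma(y)/K).
\end{gather*}
The functions $f,g$ are bounded by $1$. By Markov's inequality for polynomials, they are $Cr^22^j$-Lipschitz on each dyadic cube of side $2^{-j}$.

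\emph{The kernels $\Lambda^i$.} For $\Lambda^\star$ take $\kappa=0$. For $\Lambda^i$ with $i\geq1$, also multiply $f$ by $h^{(i)}/K$ and $\tau$ by $K$. The first order terms of \eqref{eq:theta} are treated in the same way, with $|\kappa|=1$.

For the second order terms, note that where $E_{j,v}(x,y)\neq0$, the point
$$
\bar{x}=2^{-j}\lfloor2^jx\rfloor=2^{-j}(\lfloor2^jy\rfloor-v)
$$
is both a function of $x$ and a function of $y$. For each entry of $a$, write
$$
4^j\big(a(x)-a(y)\big)=2^j\cdot2^j\big(a(x)-a(\bar{x})\big)+2^j\cdot2^j\big(a(\bar{x})-a(y)\big).
$$
The function $2^j(a(x)-a(\bar{x}))$ of $x$ and the function $2^j(a(\bar{x})-a(y))$ of $y$ are bounded by $2d^{3/2}K^2(1+|v|_\infty)$. They are $C2^j$-Lipschitz on dyadic cubes of side $2^{-j}$. Divide each by this bound and absorb it into $f$ or $g$ respectively, multiplying $\tau$ by the bound. Every term of $\Lambda^0$ then carries the factor $2^j$ in $\tau$, and no higher power.

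For given $i$ and $j$, the terms are indexed by $(v,r,\nu)$ and an element of a fixed finite set. List them in nondecreasing order of $z=r+|v|_\infty$. The $n$th term then satisfies $z\leq n\leq Cz^{d+1+n_*}$. Now 1.\ follows from \eqref{eq:semi} and 2.\ from \eqref{eq:cheb}. Statement 3.\ follows from the explicit formulas, since $\nu_0<n$. \qed

\subsection{Proof of Proposition \ref{prop:expansion}}\label{app:exp}

Let $C_{q+1}$ be the constant of Lemma \ref{lem:sep} 2.\ for $\ell=q+1$. Choose $\lambda\geq1$ with $C_{q+1}\lambda^{-1/4}\leq2^{-q-1}$. For $m=(i,j,n)$ put
$$
\lambda_m=\lambda+4^j,\qquad\mathsf{e}_m(s)=\lambda_me^{-\lambda_ms},\qquad u_m=C_{q+1}n^{-q-1}\lambda_m^{-1/2}.
$$
Since $\lambda_m\geq\lambda^{1/2}2^j$ and $\lambda_m\geq4^j$,
\begin{equation}\label{eq:um}
u_m\leq(2n)^{-q-1}2^{-j/2},\qquad u_m\leq C(2n)^{-q-1}2^{-j}.
\end{equation}
In particular $\sum_mu_m\leq1/2$, by \eqref{eq:q}. Lemma \ref{lem:sep} 2.\ gives
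\begin{equation}\label{eq:taub}
e^{-\lambda s}|\tau_m(s)|\leq u_m\mathsf{e}_m(s)\ \text{ for every type},\qquad e^{-2\lambda s}\tau_m(s)^2\leq u_m^2\mathsf{e}_m(s)\ \text{ if }i\neq0.
\end{equation}
Each $\mathsf{e}_m$ is a probability density with $s\,\mathsf{e}_m(s)\leq1$. Writing $s$ as the sum of the $k+1$ arguments in the convolution, we get
\begin{equation}\label{eq:conv}
s\,(\mathsf{e}_{m_0}*\cdots*\mathsf{e}_{m_k})(s)\leq k+1.
\end{equation}

\emph{The bound.} Let $\phi_\alpha(s)=e^{-2\lambda s}\|c_\alpha(s)\|_2^2$. By \eqref{eq:taub}, $\phi_{m_0}\leq u_{m_0}^2\mathsf{e}_{m_0}$ and
$$
\phi_{\alpha m}\leq u_m^2\,\phi_\alpha*\mathsf{e}_m.
$$
For the latter, use the It\^o isometry if $m$ has type $i\geq1$, and Jensen's inequality if it has type $0$. Induction and \eqref{eq:conv} give, for $1\leq t\leq T$,
$$
\|c_\alpha(t)\|_2\leq e^{\lambda T}\sqrt{k+1}\prod_{r=0}^ku_{m_r}.
$$
Apply the second bound of \eqref{eq:um} to one letter of maximal scale, and the first bound to the other letters. As $\sqrt{k+1}\leq S_\alpha$, we get $\|c_\alpha(t)\|_2\leq Cw_\alpha2^{-j_\alpha}$. By \eqref{eq:sum}, the series $\sum_\alpha c_\alpha(t)I_\alpha$ converges absolutely in $\mathbb{L}_2$.

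\emph{The identity.} A \emph{block of type} $i\neq0$ is a letter of type $i$ followed by $r\geq0$ letters of type $0$. For a block $\mathbf{m}=(m_0,\dots,m_r)$, let $\tau_{\mathbf{m}}=\tau_{m_0}*\cdots*\tau_{m_r}$ and $R_{\mathbf{m}}=R_{m_0}\cdots R_{m_r}$. By \eqref{eq:taub} and \eqref{eq:conv}, for every $s>0$,
$$
\sum_{\mathbf{m}}(|\tau_{m_0}|*\cdots*|\tau_{m_r}|)(s)\leq\frac{e^{\lambda s}}{s}\sum_{r\geq0}(r+1)2^{-r-1}<\infty.
$$
We may therefore insert Lemma \ref{lem:sep} into \eqref{eq:parametrix} and use Fubini's theorem. For every $s\in(0,T]$ this gives
$$
P_s=\sum_{\mathbf{m}\text{ of type }\star}\tau_{\mathbf{m}}(s)R_{\mathbf{m}},\qquad h^{(i)}P_s=\sum_{\mathbf{m}\text{ of type }i}\tau_{\mathbf{m}}(s)R_{\mathbf{m}},
$$
with absolute convergence in operator norm.

Every word splits uniquely into blocks $\mathbf{m}^0,\dots,\mathbf{m}^k$ of types $\star,i_1,\dots,i_k$. By the stochastic Fubini theorem, $c_\alpha(t)$ is the iterated integral against $dY^{(i_1)}_{s_1}\cdots dY^{(i_k)}_{s_k}$ of the kernel
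$$
\tau_{\mathbf{m}^0}(s_1)\,\tau_{\mathbf{m}^1}(s_2-s_1)\cdots\tau_{\mathbf{m}^k}(t-s_k).
$$
Fix $k$ and $i_1,\dots,i_k$, multiply these kernels by $I_\alpha$, and sum over the words. The sum converges pointwise to the corresponding kernel of \eqref{eq:chaos} with $g=\varphi$. It also converges in $\mathbb{L}_2$ of the simplex, by the bound above and the It\^o isometry. Summing over $k$ and $i_1,\dots,i_k$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:data}}\label{app:data}

Expand each $\tau_{m_r}$ into exponentials. Then $c_\alpha$ is a linear combination of at most $\prod_rn_r\leq S_\alpha$ processes $V^{(k)}$, each the last coordinate of a linear system
$$
V_s^{(0)}=e^{-z_0s},\qquad dV_s^{(r)}=-z_rV_s^{(r)}ds+V_s^{(r-1)}dY_s^{(i_r)},\quad V_0^{(r)}=0\quad(1\leq r\leq k),
$$
with positive integers $z_r$. For a grid point $u$ we have $V_{u+\delta}=\Phi_uV_u$. The matrix $\Phi_u$ is lower triangular and depends only on the increments of $Y$ in $[u,u+\delta]$. Its entry $(r',r)$ is an iterated integral of a product of exponentials against $dY^{(i_{r+1})},\dots,dY^{(i_{r'})}$.

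Let $\nu_i$ count the occurrences of $i$ among $i_{r+1},\dots,i_{r'}$, and let $\mathrm{He}_\nu$ be the monic Hermite polynomials. With $y=Y_{u+\delta}-Y_u$, we claim that
\begin{equation}\label{eq:hermite}
\Eb[\Phi_u^{(r'r)}|y]=(e^{-z_r\cdot}*\cdots*e^{-z_{r'}\cdot})(\delta)\prod_{i=1}^{d_y}\delta^{-\nu_i/2}\,\mathrm{He}_{\nu_i}\big(y^{(i)}/\sqrt{\delta}\big).
\end{equation}
To see this, multiply both sides by $\exp(\xi^*y-\delta|\xi|^2/2)$, $\xi\in\R^{d_y}$, and take expectations. Both results equal the convolution times $\prod_i(\xi^{(i)})^{\nu_i}$. On the left this follows from the Cameron--Martin theorem, and on the right from the generating function of the Hermite polynomials. These exponentials are total among square integrable functions of $y$, so \eqref{eq:hermite} holds.

The increments on different intervals are independent. Hence $\Eb[V_t|\Y_t^\delta]$ is obtained by applying the matrices \eqref{eq:hermite} in succession to $(1,0,\dots,0)^*$. The convolutions are exponential polynomials, which repeated integration by parts yields in a number of operations polynomial in $k+1\leq S_\alpha$. Each of the $T/\delta$ steps also has cost polynomial in $k+1$. \qed

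\subsection{Proof of Proposition \ref{prop:grid}}\label{app:grid}

\emph{Step 1: reduction to increments.} Let $X'$ be an independent copy of $X$ under $\Pb$. Regard $H_s=h(X_s)$ and $H'_s=h(X'_s)$ as elements of $\mathbb{L}_2([0,t];\R^{d_y})$, and let $\Pi$ be the projection onto functions that are constant on the grid intervals. For $f$ in this space, put $\mathcal{E}(f)=\exp(\int_0^tf^*dY-\langle f,f\rangle/2)$. Then
$$
Z_t=\mathcal{E}(H),\qquad\Eb[\mathcal{E}(f)|\Y_t^\delta]=\mathcal{E}(\Pi f),\qquad\Eb[\mathcal{E}(f)\mathcal{E}(f')]=e^{\langle f,f'\rangle}.
$$
The squared error in the proposition is therefore
$$
\mathsf{err}^2=\Eb\big[\varphi(X_t)\varphi(X_t')e^{\langle H,H'\rangle}(1-e^{-\Xi})\big],\qquad\Xi=\langle H-\Pi H,H'-\Pi H'\rangle.
$$
The variable $\Xi$ is bounded, and $\Eb[\Xi^2]\leq\Eb[\langle H-\Pi H,H-\Pi H\rangle]^2\leq C\delta^2$. Replacing $1-e^{-\Xi}$ by $\Xi$ thus changes $\mathsf{err}^2$ by at most $C\delta^2$. Let $\mathsf{G}$ be the set of pairs $s<u$ in $[0,t]$ that lie in the same grid interval. Then $\Xi=\delta^{-1}\int_{\mathsf{G}}(H_u-H_s)^*(H'_u-H'_s)\,ds\,du$, and so
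\begin{equation}\label{eq:err}
\mathsf{err}^2\leq C\delta^2+\frac1\delta\int_{\mathsf{G}}\|D_{s,u}\|_2^2\,ds\,du,\qquad D_{s,u}:=\Eb[\varphi(X_t)Z_t(H_u-H_s)|\Y_t].
\end{equation}
We shall prove that, for $(s,u)\in\mathsf{G}$,
\begin{equation}\label{eq:claim}
\|D_{s,u}\|_2\leq C\delta\big((s+\delta)^{-1/2}+\log(2/\delta)\big).
\end{equation}
Inserting this into \eqref{eq:err} gives $\mathsf{err}^2\leq C\delta^2\log^2(2/\delta)$, as required. It is enough to treat one coordinate of $D_{s,u}$, so from now on $h$ denotes one coordinate of the sensor function, except inside $Z$.

\emph{Step 2: freezing the future.} Let $X^x$ solve \eqref{eq:state} from $x$ at time $u$, and let $Z^x$ be its likelihood weight over $[u,t]$. Put $U(x)=\Eb[\varphi(X^x_t)Z^x|\Y_t]$. This is an element of the Hilbert space $\mathbb{H}$ of square integrable functionals of $(Y_r-Y_u)_{u\leq r\leq t}$. We have
\begin{equation}\label{eq:U}
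\|U(x)\|_{\mathbb{H}}\leq C,\qquad\|U(x)-U(x')\|_{\mathbb{H}}\leq C|x-x'|.
\end{equation}
Indeed, $\Eb[\sup_{r\leq t}|X_r^x-X_r^{x'}|^4]\leq C|x-x'|^4$ by Gronwall's lemma. The Burkholder--Davis--Gundy inequality gives the same bound for $\Eb[|\log Z^x-\log Z^{x'}|^4]$. Then \eqref{eq:U} follows from $|Z^x-Z^{x'}|\leq(Z^x+Z^{x'})|\log Z^x-\log Z^{x'}|$ and the Cauchy--Schwarz inequality.

With $Z_{s,u}=Z_u/Z_s$, the Markov property gives
$$
D_{s,u}=\Eb\big[Z_sZ_{s,u}U(X_u)\big(h(X_u)-h(X_s)\big)\big|\Y_t\big].
$$
Given $X$, the variables $Z_s$, $Z_{s,u}$ and the field $U$ are independent, and $\Eb[(Z_{s,u}-1)^2|X]\leq C\delta$. By \eqref{eq:U},
$$
\Eb\big[Z_s^2\big(Z_{s,u}U(X_u)-U(X_s)\big)^2\big|X\big]\leq C(\delta+|X_u-X_s|^2).
$$
Since $\Eb[|X_u-X_s|^4]\leq C\delta^2$, replacing $Z_{s,u}U(X_u)$ by $U(X_s)$ changes $D_{s,u}$ by at most $C\delta$ in $\mathbb{L}_2$. After this replacement, the Markov property at time $s$ turns $D_{s,u}$ into $\gamma_s(Ug)$, where
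$$
g=P_{u-s}h-h.
$$
The function $Ug$ is bounded and $\mathbb{H}$-valued, and the elements of $\mathbb{H}$ are independent of $\Y_s$. Apply \eqref{eq:mild} and the It\^o isometry to its coordinates in an orthonormal basis of $\mathbb{H}$. Writing $\|\cdot\|$ also for the supremum of the $\mathbb{H}$-norm, and using $\|\gamma_r(1)\|_2\leq C$, we get
\begin{equation}\label{eq:hilbert}
\|\gamma_s(Ug)\|_2^2\leq\|P_s(Ug)\|^2+C\int_0^s\|P_r(Ug)\|^2dr.
\end{equation}

\emph{Step 3: a commutator estimate.} By \eqref{eq:dth}, for $0\leq r\leq s$,
\begin{equation}\label{eq:Pg}
\|P_rg\|\leq C\int_r^{r+\delta}z^{-1/2}dz\leq C\delta(r+\delta)^{-1/2}.
\end{equation}
By \eqref{eq:U}, for every bounded scalar function $f$ and $\rho\leq T$,
\begin{equation}\label{eq:comm}
\|P_\rho(Uf)-UP_\rho f\|\leq C\rho^{1/2}\|f\|.
\end{equation}
Let $r_k=\min\{r,(2^k-1)\delta\}$, so that $r_{k+1}-r_k\leq r_k+\delta$. We have the telescoping sum
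$$
P_r(Ug)-UP_rg=\sum_{k:\,r_k<r}P_{r-r_{k+1}}\Big(P_{r_{k+1}-r_k}(UP_{r_k}g)-UP_{r_{k+1}-r_k}P_{r_k}g\Big).
$$
It has at most $C\log(2/\delta)$ terms. By \eqref{eq:Pg} and \eqref{eq:comm}, each has norm at most $C\delta$. Hence
$$
\|P_r(Ug)\|\leq C\delta\big((r+\delta)^{-1/2}+\log(2/\delta)\big).
$$
With \eqref{eq:hilbert} this proves \eqref{eq:claim}. \qed

\subsection{Proof of Proposition \ref{prop:particle}}\label{app:particle}

Since $|f_m|,|g_m|\leq1$, each $\mu_r$ has total variation at most $1$. At every step, therefore,
\begin{equation}\label{eq:weights}
\sum_A|\omega_A|=\sum_Q|M_Q|\leq1,\qquad|\omega_A|\leq1/N.
\end{equation}
By the minimality of $e_Q$, the cube $Q$ produces at most $1+2^dN|M_Q|$ atoms. So each step increases the number of atoms by at most $2^dN$, and there are never more than $CS_\alpha N$. The cost bound follows from Lemma \ref{lem:sep} 3.\ and the cost of sorting.

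The measure $\mu_{r-1}R_{m_r}$ is $\sum_A\omega_Ag_{m_r}(y)\,\mathcal{U}_A(dy)$, where $\mathcal{U}_A$ is the uniform law on $A$. It is therefore the conditional mean of $\mu_r$ given the earlier steps. Put $F_k=\varphi$ and $F_{r-1}=R_{m_r}F_r$. Then $(\mu_r(F_r))_{r=-1}^k$ is a martingale that starts at $I_\alpha$ and ends at $I_\alpha^N$. This proves that $I^N_\alpha$ is unbiased.

We have $\|F_r\|\leq K$. For $r<k$, $F_r$ is the product of $f_{m_{r+1}}$ and a function that is bounded by $K$ and constant on dyadic cubes of side $2^{-j_{r+1}}$. By \eqref{eq:semi} and Lemma \ref{lem:sep} 1., for all $0\leq r\leq k$,
$$
[g_{m_r}F_r]\leq CS_\alpha^22^{j_\alpha}.
$$
Let $\rho_A$ be the side of $A$. The $\xi_A$ are conditionally independent, so the conditional variance of the $r$th martingale increment is at most $CS_\alpha^44^{j_\alpha}\sum_A\omega_A^2\rho_A^2$.

The cubes $A$ of one step are disjoint. They lie within maximum-norm distance $\sum_r(n_r+1)\leq S_\alpha$ of $x_*$. Let $d'=\max\{d,2\}$. Since $\rho_A\leq1$,
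$$
\sum_A\rho_A^{d'}\leq\sum_A\rho_A^d\leq(2S_\alpha)^d.
$$
By \eqref{eq:weights} and H\"older's inequality,
$$
\sum_A\omega_A^2\rho_A^2\leq\frac1N\sum_A|\omega_A|\rho_A^2\leq\frac1N\Big(\sum_A|\omega_A|\rho_A^{d'}\Big)^{2/d'}\leq4S_\alpha^2N^{-1-2/d'}.
$$
Finally $1+2/d'=2/p$, there are $k+1\leq S_\alpha$ increments, and $B\geq7$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

By translation we may take $x_*=0$, so that $X$ is a Brownian motion. In both parts only the first coordinate of $h$ is nonzero. We write $h$ for that coordinate and $Y$ for $Y^{(1)}$. The other coordinates of the observation may be regarded as part of the seed. The $k$th kernel in \eqref{eq:chaos} is $\Eb[h(X_{s_1})\cdots h(X_{s_k})]$.

\emph{Part 1.} Let $1/\rho\in\N$, and split $[1,2]^d$ into $n=\rho^{-d}$ cubes $A_i$ of side $\rho$. Put $\phi_i(x)=\mathrm{dist}(x,\R^d\setminus A_i)$. For $\theta\in\{-1,1\}^n$, the function $h_\theta=\sum_i\theta_i\phi_i$ is $1$-Lipschitz and bounded by $\rho$, so it satisfies (D1).

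The integral of $\phi_i$ is a constant multiple of $\rho^{d+1}$. On $[1,2]^d$, the density of $X_s$ is bounded above uniformly in $s\leq t$, and below uniformly in $s\in[t/2,t]$. Hence $\Eb[\phi_i(X_s)]\leq C\rho^{d+1}$, and the centred Gaussian variables $\xi_i=\int_0^t\Eb[\phi_i(X_s)]dY_s$ satisfy
$$
c\rho^{d+1}\leq\|\xi_i\|_2\leq C\rho^{d+1}.
$$
Write $\gamma_t(1)=1+\sum_i\theta_i\xi_i+\mathcal{R}_\theta$, where $\mathcal{R}_\theta$ collects the terms $k\geq2$ of \eqref{eq:chaos}. Changing one sign $\theta_i$ changes the $k$th kernel by at most $Ck\rho^{k-1}\rho^{d+1}$. It therefore changes $\mathcal{R}_\theta$ by at most $C\rho^{d+2}$ in $\mathbb{L}_2$.

Now let $\theta$ be uniform and independent of everything else, and let $\overline{\mathcal{R}}$ be the average of $\mathcal{R}_\theta$ over $\theta$. The Efron--Stein inequality, applied given $Y$, yields
\begin{equation}\label{eq:es}
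\|\mathcal{R}_\theta-\overline{\mathcal{R}}\|_2^2\leq Cn\rho^{2d+4}=C\rho^{d+4}.
\end{equation}
Give the algorithm the whole path $Y$, and let each value of $h_\theta$ reveal the sign of the corresponding cube. Let $\mathsf{S}$ be the set of revealed indices. Given the seed, $Y$, $\mathsf{S}$ and the revealed signs, the other signs are independent and uniform, while $\widehat{\gamma}$ and $\overline{\mathcal{R}}$ are determined. Thus, by the Cauchy--Schwarz inequality,
\begin{align*}
\Big\|\widehat{\gamma}-1-\overline{\mathcal{R}}-\sum_i\theta_i\xi_i\Big\|_2^2&\geq\Eb\Big[\sum_{i\notin\mathsf{S}}\xi_i^2\Big]\geq\sum_i\Eb[\xi_i^2]-\Big(\Eb[\#\mathsf{S}]\sum_i\Eb[\xi_i^4]\Big)^{1/2}\\
&\geq\rho^{d+2}\Big(c-C\sqrt{\Eb[\#\mathsf{S}]/n}\Big).
\end{align*}
Combining this with \eqref{eq:es}, there are $c_1,c_2>0$ such that, for all small $\rho$, the inequality $\Eb[\#\mathsf{S}]\leq c_1n$ implies $\epsilon\geq c_2\rho^{1+d/2}$. Choose the smallest admissible $\rho$ with $c_2\rho^{1+d/2}>\epsilon$. For small $\epsilon$ we obtain $\Eb[\#\mathsf{S}]>c_1\rho^{-d}\geq c\epsilon^{-2d/(d+2)}$. This is an average over $\theta$, so the same bound holds for at least one $\theta$.

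\emph{Part 2.} Take $h(x)=\kappa\cos x^{(1)}$, with $\kappa\in(0,1]$ to be chosen. Then
$$
\gamma_t(1)=1+\kappa M+\mathcal{R},\qquad M=\int_0^te^{-s/2}dY_s,
$$
where $\mathcal{R}$ collects the terms $k\geq2$. The $k$th kernel, as a symmetric function on $[0,t]^k$, is
$$
\kappa^k2^{-k}\sum_{\varsigma\in\{-1,1\}^k}\exp\Big\{-\frac12\sum_{r,r'}\varsigma_r\varsigma_{r'}\min\{s_r,s_{r'}\}\Big\}.
$$
The exponents are nonpositive, so this kernel is $\kappa^kk^2$-Lipschitz for the maximum norm. Conditioning a multiple Wiener integral on $\Y_t^{1/n}$ replaces its kernel by its averages over the grid boxes. Hence, for $n\in\N$,
\begin{equation}\label{eq:rem}
\|\mathcal{R}-\Eb[\mathcal{R}|\Y_t^{1/n}]\|_2^2\leq\sum_{k\geq2}\frac{t^k}{k!}\frac{\kappa^{2k}k^4}{n^2}\leq\frac{C\kappa^4}{n^2}.
\end{equation}

Suppose that the algorithm reads at most $n$ values of $Y$ in expectation. After it stops, reveal also the values on the grid of mesh $1/n$. Let $\mathcal{G}$ be generated by the seed and all the revealed values. The revealed times split $[0,t]$ into $\nu$ intervals, with $\Eb[\nu]\leq(t+1)n$. Given $\mathcal{G}$, the path $Y$ on these intervals consists of independent Brownian bridges. This follows by induction on the number of requests, because each request and the decision to stop are determined by what is already known.

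The conditional variance of $M$ is thus the squared $\mathbb{L}_2[0,t]$ distance from $e^{-s/2}$ to the functions that are constant on these intervals. The slope of $e^{-s/2}$ is bounded away from zero on $[0,t]$. So this variance is at least $c$ times the sum of the cubed interval lengths, and hence at least $c\nu^{-2}$. Jensen's inequality gives $\|M-\Eb[M|\mathcal{G}]\|_2\geq c/n$. Since $\widehat{\gamma}$ is $\mathcal{G}$-measurable and $\Y_t^{1/n}\subset\mathcal{G}$, \eqref{eq:rem} yields
$$
\epsilon\geq\|\gamma_t(1)-\Eb[\gamma_t(1)|\mathcal{G}]\|_2\geq\frac{c\kappa-C\kappa^2}{n}.
$$
Fix $\kappa$ so small that $c_3:=c\kappa-C\kappa^2>0$. Then the expected number of values read exceeds every positive integer $n<c_3/\epsilon$, which proves 2. \qed

\begin{thebibliography}{99}

\bibitem{andersson} Andersson, P. \& Kohatsu-Higa, A. (2017). Unbiased simulation of stochastic differential equations using parametrix expansions. \emph{Bernoulli}, \textbf{23}, 2028--2057.

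\bibitem{bain} Bain, A. \& Crisan, D. (2009). \emph{Fundamentals of Stochastic Filtering}. Springer.

\bibitem{bakhvalov} Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. \emph{Vestnik Moskov. Univ.}, \textbf{4}, 3--18.

\bibitem{bally} Bally, V. \& Kohatsu-Higa, A. (2015). A probabilistic interpretation of the parametrix method. \emph{Ann. Appl. Probab.}, \textbf{25}, 3095--3138.

\bibitem{beck} Beck, C., Becker, S., Cheridito, P., Jentzen, A. \& Neufeld, A. (2022). An efficient Monte Carlo scheme for Zakai equations. arXiv:2210.13530.

\bibitem{cko} Crisan, D., Kurtz, T. G. \& Ortiz-Latorre, S. (2021). Particle representation for the solution of the filtering problem. Application to the error expansion of filtering discretizations. arXiv:2104.04773.

\bibitem{fong} Fong, W. \& Darve, E. (2009). The black-box fast multipole method. \emph{J. Comput. Phys.}, \textbf{228}, 8712--8725.

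\bibitem{friedman} Friedman, A. (1964). \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall.

\bibitem{gerber} Gerber, M., Chopin, N. \& Whiteley, N. (2019). Negative association, ordering and convergence of resampling methods. \emph{Ann. Statist.}, \textbf{47}, 2236--2260.

\bibitem{greengard} Greengard, L. \& Strain, J. (1991). The fast Gauss transform. \emph{SIAM J. Sci. Stat. Comput.}, \textbf{12}, 79--94.

\bibitem{haber} Haber, S. (1966). A modified Monte-Carlo quadrature. \emph{Math. Comp.}, \textbf{20}, 361--368.

\bibitem{jmo} Jasra, A., Maama, M. \& Ombao, H. (2023). Antithetic multilevel particle filters. arXiv:2301.12371.

\bibitem{jyh} Jasra, A., Yu, F. \& Heng, J. (2019). Multilevel particle filters for the non-linear filtering problem in continuous time. arXiv:1907.06328.

\bibitem{kwas} Kwas, M. (2004). Complexity of multivariate Feynman--Kac path integration in randomized and quantum settings. arXiv:quant-ph/0410134.

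\bibitem{lsu} Lady\v{z}enskaja, O. A., Solonnikov, V. A. \& Ural'ceva, N. N. (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.

\bibitem{li} Li, Y., Wang, W., Deng, K. \& Liu, J. S. (2020). Stratification and optimal resampling for sequential Monte Carlo. arXiv:2004.01975.

\bibitem{lmr} Lototsky, S., Mikulevicius, R. \& Rozovskii, B. L. (1997). Nonlinear filtering revisited: a spectral approach. \emph{SIAM J. Control Optim.}, \textbf{35}, 435--461.

\bibitem{mcl} McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.}, \textbf{17}, 301--315.

\bibitem{mg} M\"uller-Gronbach, T. (2004). Optimal pointwise approximation of SDEs based on Brownian motion at discrete points. \emph{Ann. Appl. Probab.}, \textbf{14}, 1605--1642.

\bibitem{petras} Petras, K. \& Ritter, K. (2005). On the complexity of parabolic initial value problems with variable drift. \emph{Dagstuhl Seminar Proceedings}, \textbf{4401}, 1--24.

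\bibitem{picard} Picard, J. (1984). Approximation of nonlinear filtering problems and order of convergence. In \emph{Filtering and Control of Random Processes}, 219--236. Springer.

\bibitem{rhee} Rhee, C.-H. \& Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, \textbf{63}, 1026--1043.

\bibitem{rj} Ruzayqat, H. M. \& Jasra, A. (2020). Unbiased estimation of the solution to Zakai's equation. arXiv:2002.01270.

\bibitem{vihola} Vihola, M. (2018). Unbiased estimators and multilevel Monte Carlo. \emph{Oper. Res.}, \textbf{66}, 448--462.

\end{thebibliography}

\end{document}
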